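\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bB}{\bm{B}}
\newcommand{\by}{\bm{y}}
\newcommand{\mmse}{\mathtt{mmse}}
\newcommand{\mse}{\mathtt{mse}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]

\begin{document}
\begin{frontmatter}
\title{The MMSE of the Norm of a Vector with Randomly Missing Entries:\\ A Sharp Formula, Uniform in the Noise Level and the Number of Entries Retained}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of the $l_2$ norm of a standard Gaussian vector in $\mathbb{R}^n$ when all but $K$ entries, at unknown positions, are set to zero and Gaussian noise of variance $\sigma^2$ is added. Earlier work gives the minimum mean square error (MMSE) for large $n$ as $o(n)$. We prove that it equals $M(K/n,\sigma)(1+O(1/n))$, where $M$ is given by one-dimensional integrals and the implied constant is absolute. The additive error is at most $1.7/n$ for all $n$, $K$ and $\sigma$. The order $1/n$ is optimal, and explicit linear-time estimators achieve these bounds. We also derive the exact MMSE estimator, correcting a formula of Mukhopadhyay whose error grows linearly in $n$. Finally, for non-Gaussian inputs, arbitrary i.i.d.\ noise and $l_r$ norms, we find the leading term of the MMSE and prove an expansion to every order in $1/n$.
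\end{abstract}
\end{frontmatter}

\section{Introduction}
The subject of this paper is the estimation of $R=\|\bX\|_2$ from the measurement
\begin{equation}\label{eq:model}
\bY=\bB\bX+\bm{N}.
\end{equation}
Here $\bX\sim\mathcal{N}(\bm 0,\bm I_n)$ and $\bm N\sim\mathcal{N}(\bm 0,\sigma^2\bm I_n)$ with $\sigma>0$. The mask $\bB=\mathrm{diag}(B_1,\dots,B_n)$ is the indicator of a uniformly random $K$-subset of $\{1,\dots,n\}$. These three objects are independent, and the mask is not observed.

Dytso, Cardone and Poor~\cite{dcp} treated the case $K=n$. They found the optimal estimator and its error, and showed that the MMSE is $o(n)$. Mukhopadhyay~\cite{muk} introduced model~\eqref{eq:model}, computed $\E[R\mid\bY,\bB]$, proposed series for $\E[R\mid\bY]$ and its error, and concluded that the MMSE is $o(n)$ when $K/n$ is fixed. Two problems remain. First, the series for $\E[R\mid\bY]$ averages the masks under their prior instead of their posterior. Second, $\mathrm{Var}(R)\le1/2$, so even a constant estimator has error $o(n)$. The effect of the measurements is visible only in the unnormalized MMSE.

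We resolve both problems. Theorem~\ref{thm:est} gives the exact estimator. Our main result, Theorem~\ref{thm:main}, determines the unnormalized MMSE up to a factor $1+O(1/n)$, simultaneously for all $K$ and $\sigma$. Theorem~\ref{thm:gen} removes the Gaussian assumptions and gives expansions of every order.

Several ingredients have precedents. The posterior of the mask is a rejective sampling design, and the last term of our formula has the form of H\'ajek's variance approximation for such designs~\cite{hajek}. Harchaoui, Liu and Pal~\cite{hlp} expand a Gibbs average over permutations of an additive statistic to second order, for a fixed model and with remainders in probability. Their first-order term is a projection onto additive functions, as is ours. Efficient estimation of sums of latent variables in i.i.d.\ models is studied in~\cite{zhang}, and permutation and product priors are compared under coordinatewise losses in~\cite{gr,hnw}. Our uniform bounds come from an identity obtained by swapping two entries of the mask, in the spirit of Stein's exchangeable pairs~\cite{stein}. The proofs use no result from these papers.

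Throughout, $p=K/n$, $q=1-p$, $s=1+\sigma^2$, $Q=R^2$ and $\mu_n=\E R=\sqrt2\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$. We put $\mse(\widehat R)=\E(R-\widehat R)^2$ and $\mmse=\mse(\E[R\mid\bY])$. For a random variable $F$ we write $\|F\|=(\E F^2)^{1/2}$ and $PF=\E[F\mid\bY]$. Plain letters refer to the \emph{scalar model} $Y=BX+N$ with $B\sim\mathrm{Bernoulli}(p)$, which is the law of one coordinate of~\eqref{eq:model}. For a function $\phi$ of $(X,B,Y)$ we set $\phi_i=\phi(X_i,B_i,Y_i)$ and $\av{\phi}=\frac1n\sum_i\phi_i-\E\phi$. The elementary symmetric polynomial of degree $K$ is denoted by $\mathsf e_K$.

\section{The MMSE Estimator and Its Error}
We begin with the exact estimator. For comparison, let
\[
\widetilde R(\by)=\binom nK^{-1}\sum_{|S|=K}\E[R\mid\bY=\by,\ \mathrm{supp}(\bB)=S],
\]
which is the estimator in~\cite[Eq.~(4)]{muk}.

\begin{thm}\label{thm:est}
In model~\eqref{eq:model}, let $\Phi_{\by}(t)=\mathsf e_K(z_1,\dots,z_n)$, where $z_i=\exp\big(\frac{y_i^2}{2\sigma^2(s+2t\sigma^2)}\big)$. Then
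\begin{equation}\label{eq:exact}
\E[R\mid\bY=\by]=\frac1{2\sqrt\pi}\int_0^\infty\left(1-\frac{\Phi_{\by}(t)/\Phi_{\by}(0)}{(1+2t)^{(n-K)/2}(1+2t\sigma^2/s)^{K/2}}\right)\frac{dt}{t^{3/2}}.
\end{equation}
Moreover, $\mmse\le\frac12$, whereas $\mse(\widetilde R)\ge\frac1{4n}\big(\max\{0,\frac{npq}{s^2}-\frac12\}\big)^2$.
\end{thm}
\begin{proof}See Section~\ref{sec:p1}.\end{proof}

\begin{rmk}
The integrand can be evaluated in $O(nK)$ operations, since $\Phi_{\by}(t)$ is the coefficient of $x^K$ in $\prod_i(1+z_ix)$. For $n=1000$, $K=500$ and $\sigma=1$ the theorem gives $\mse(\widetilde R)>0.96$, so $\widetilde R$ is worse than the constant $\mu_n$. The MMSE series in~\cite[Theorem~2.2]{muk} is computed from $\widetilde R$, and its derivation therefore does not apply when $0<K<n$.
\end{rmk}

We turn to the value of the MMSE. Let $f_0$ and $f_1$ be the densities of $\mathcal N(0,\sigma^2)$ and $\mathcal N(0,s)$, and put
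\[
\eta=\frac{pf_1}{pf_1+qf_0},\qquad W=\frac{pq\,f_0f_1}{pf_1+qf_0},\qquad \tau=\frac{\int y^2W(y)\,dy}{\int W(y)\,dy},
\]
with $\tau=s$ if $pq=0$. Define
\begin{align}
M=M(p,\sigma)&=\frac12-\frac p{2s^2}+\frac1{4s^4}\int_{\mathbb R}(y^2-\tau)^2W(y)\,dy,\label{eq:M}\\
\widehat Q&=n-\frac Ks+\frac1{s^2}\Big(K\tau+\sum_{i=1}^n\eta(Y_i)(Y_i^2-\tau)\Big).\label{eq:Qhat}
\end{align}
We shall see that $\widehat Q>0$. It yields two estimators computable in linear time,
\[
\widehat R_1=\frac{\mu_n}2\Big(1+\frac{\widehat Q}n\Big),\qquad \widehat R_2=\widehat Q^{1/2}.
\]

\begin{thm}\label{thm:main}
In model~\eqref{eq:model}, the following hold for all $n\ge1$, $0\le K\le n$ and $\sigma>0$.
\begin{enumerate}
\item We have $\mse(\widehat R_1)-\mmse\le\frac9{8n}$ and
\[
M-\frac{1.7}n\le\mmse\le\mse(\widehat R_1)\le M+\frac{0.6}n.
\]
\item For an absolute constant $C$,
\[
M\Big(1-\frac Cn\Big)\le\mmse\le\mse(\widehat R_2)\le M\Big(1+\frac Cn\Big).
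\]
\end{enumerate}
\end{thm}
\begin{proof}See Section~\ref{sec:p2}.\end{proof}

\begin{rmk}
Both $K$ and $\sigma$ may vary arbitrarily with $n$, and the second part remains sharp when $M\to0$. The order $1/n$ cannot be improved in either part: for $K=0$, inequality~\eqref{eq:chi} below gives $M-\mmse\ge1/(8n+4)$.
\end{rmk}

\begin{rmk}
In~\eqref{eq:M}, the first term is the limiting prior variance of $R$, the second is the gain from the retained entries, and the third is the price of not knowing their positions. For fixed $p<1$ we have $M(p,\sigma)/M(1,\sigma)\ge(s^2-p)/(s^2-1)\to\infty$ as $\sigma\to0$. Thus missing entries can increase the MMSE by an arbitrarily large factor. The similarity between small $K$ and $K=n$ reported in~\cite{muk} does not persist at low noise once the normalization by $n$ is removed.
\end{rmk}

Our last result does not require Gaussian distributions.

\begin{thm}\label{thm:gen}
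In~\eqref{eq:model}, let the $X_i$ be i.i.d., and let the $N_i$ be i.i.d.\ with an arbitrary law. Let $1\le r<\infty$ and $0<\E|X|^{4r}<\infty$. Put
\[
T=\frac{|X|^r}{\E|X|^r},\qquad \kappa=\max\{1,\E(T-1)^4\},\qquad m=\min_{\psi,\ c\in\mathbb R}\E\big(T-\psi(Y)-cB\big)^2,
\]
where $\psi$ ranges over measurable functions. Let $F=\|\bX\|_r/(n\E|X|^r)^{1/r}$ and $\mathcal E_n=n\|F-PF\|^2$.
\begin{enumerate}
\item For all $n$ and $K$, we have $|\mathcal E_n-m/r^2|\le8\kappa/\sqrt n$.
\item Suppose that all moments of $X$ are finite. Fix both laws and a rational $p\in[0,1]$, and let $n\to\infty$ with $K=pn$. There are constants $m_0=m/r^2,m_1,m_2,\dots$ such that, for every $k\ge1$,
\[
\mathcal E_n=\sum_{j<k}m_jn^{-j}+O(n^{-k}).
\]
For each $k$ there is also an estimator $\widehat F$ with $n\|F-\widehat F\|^2\le\mathcal E_n+O(n^{-k})$. It is a fixed polynomial in $1/n$ and finitely many averages $\frac1n\sum_i\psi(Y_i)$, with functions $\psi$ independent of $n$.
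\end{enumerate}
\end{thm}
\begin{proof}See Section~\ref{sec:p3}.\end{proof}

\begin{rmk}
The minimum $m$ is evaluated in~\eqref{eq:m}. In the Gaussian case with $r=2$ we have $\mathcal E_n=\mmse$ and $m_0=M$. The proof determines the other coefficients by a finite recursion. We claim neither uniformity of this expansion in the model nor convergence of the infinite series.
\end{rmk}

\section{Proofs of the Theorems}
We use the following facts about the Gaussian norm, which are derived in the appendix. Let $b=\mu_n/(2n)$, so that $b\le1/(2\sqrt n)$, and define $\rho$ by $R=\mu_n+b(Q-n)+\rho$. Then $\rho$ is orthogonal to $1$ and $Q$, and
\begin{equation}\label{eq:chi}
\mu_n^2\ge n-\frac12+\frac1{8n+4},\qquad \|\rho\|^2\le\frac1{8n},\qquad \big\|\E[\rho\mid X_1]\big\|^2\le\frac3{8n^3}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:est}}\label{sec:p1}
By Bayes' rule, the posterior probability of the support $S$ is proportional to $\prod_{i\in S}f_1(y_i)/f_0(y_i)$. It therefore equals $\prod_{i\in S}e^{y_i^2/(2\sigma^2s)}/\Phi_{\by}(0)$. Given $S$ and $\by$, the $X_i$ are independent, with law $\mathcal N(y_i/s,\sigma^2/s)$ on $S$ and $\mathcal N(0,1)$ off $S$. Hence
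\[
\E[e^{-tQ}\mid\by,S]=(1+2t)^{-\frac{n-K}2}\Big(1+\frac{2t\sigma^2}s\Big)^{-\frac K2}\prod_{i\in S}\exp\Big(-\frac{ty_i^2}{s(s+2t\sigma^2)}\Big).
\]
Since $\frac1{2\sigma^2s}-\frac t{s(s+2t\sigma^2)}=\frac1{2\sigma^2(s+2t\sigma^2)}$, the posterior average of this expression is the fraction inside the parentheses in~\eqref{eq:exact}. Now~\eqref{eq:exact} follows from Tonelli's theorem and the identity $\sqrt x=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-tx})t^{-3/2}dt$.

By~\eqref{eq:chi}, $\mmse\le n-\mu_n^2\le1/2$. Next, $\E[Q\mid\by,S]=n-K/s+s^{-2}\sum_{i\in S}y_i^2$, so Jensen's inequality gives $\widetilde R^2\le n-K/s+p\|\bY\|_2^2/s^2$. As $\E\|\bY\|_2^2=n(s-q)$, we obtain $(\E\widetilde R)^2\le n(1-pq/s^2)$. If $npq/s^2\ge1/2$, it follows that
\[
\mu_n-\E\widetilde R=\frac{\mu_n^2-(\E\widetilde R)^2}{\mu_n+\E\widetilde R}\ge\frac{npq/s^2-1/2}{2\sqrt n}.
\]
The mean square error is at least the squared bias. \qed

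\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:p2}
\subsubsection{Estimating a sum}\label{sec:sum}
This step is carried out in the setting of Theorem~\ref{thm:gen}. Given $\bB$, the coordinates are independent. Since exactly $pn$ of the $B_i$ equal one,
\begin{equation}\label{eq:balance}
\sum_i\E[\phi_i\mid\bB]=n\E\phi
\end{equation}
for every integrable $\phi$.

In the scalar model let $\eta=\mathbb P(B=1\mid Y)$, $w=\eta(1-\eta)$ and $\omega=\E w=\E(B-\eta)^2$. For square-integrable $\phi$, define its \emph{residual}
\begin{equation}\label{eq:res}
\phi^\circ=\phi-\E[\phi\mid Y]-c_\phi(B-\eta),\qquad c_\phi=\E[\phi(B-\eta)]/\omega,
\end{equation}
with $c_\phi=0$ if $\omega=0$. Then $\E[\phi^\circ\mid Y]=0$ and $\E[\phi^\circ B]=\E[\phi^\circ(B-\eta)]=0$, so also $\E[\phi^\circ\mid B]=0$.

Let $g(y)=\E[T-1\mid X+N=y]$, so that $\E[T-1\mid Y,B]=Bg(Y)$. Write $\eps=(T-1)^\circ$, $c=c_{T-1}$ and $h=g(Y)-c$. Then $c\,\omega=\E[wg(Y)]$, and
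\begin{equation}\label{eq:eps}
\eps=T-1-cB-\eta h=\big(T-1-Bg(Y)\big)+e,\qquad e=(B-\eta)h=\E[\eps\mid Y,B].
\end{equation}
Put $V=\E[wh^2]/\omega$, with $V=0$ if $\omega=0$. Thus $\E e^2=\omega V$. Since $\eps$ is orthogonal to all functions of $Y$ and all functions of $B$,
\begin{equation}\label{eq:m}
m=\E\eps^2=\E[\eps(T-1)]=\mathrm{Var}(T)-\E[Bg(Y)^2]+\omega V,\qquad m\le\mathrm{Var}(T).
\end{equation}
Let $Z=\sum_i\eps_i$. Conditional independence and~\eqref{eq:balance} give $\|Z\|^2=nm$. Also,
\begin{equation}\label{eq:split}
\sum_iT_i=\Big(n+cK+\sum_i\eta_ih_i\Big)+Z,
\end{equation}
and the term in parentheses is a function of $\bY$. It remains to show that $\bY$ predicts very little of $Z$.

When $\omega>0$, put $u=(1-B)\eta$, $v=B(1-\eta)$ and
\[
k_{ij}=\frac{B_iu_j+(1-B_i)v_j}\omega .
\]
Note that $k_{ii}=0$ and $\E u=\E v=\E u^2+\E v^2=\omega$.

\begin{lem}\label{lem:swap}
Suppose that $\omega>0$ and $\E[\xi\mid Y]=0$ in the scalar model. For $i\ne j$, let $\mathcal G_{ij}$ be generated by $\bY$ and $(X_l,B_l)_{l\ne i,j}$. Then $\E[\xi_ik_{ij}\mid\mathcal G_{ij}]=0$.
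\end{lem}
\begin{proof}
By conditioning first on $\mathcal G_{ij}$ and $\bB$, we may replace $\xi$ by $\bar\xi(B,Y)=\E[\xi\mid B,Y]$. The sum $B_i+B_j$ is $\mathcal G_{ij}$-measurable, and $k_{ij}=0$ unless this sum is one. In that case $(B_i,B_j)$ equals $(1,0)$ or $(0,1)$, with conditional probabilities proportional to $\eta_i(1-\eta_j)$ and $(1-\eta_i)\eta_j$. The corresponding values of $\omega k_{ij}$ are $\eta_j$ and $1-\eta_j$. The conditional mean is therefore a multiple of
\[
\eta_j(1-\eta_j)\big(\eta_i\bar\xi(1,Y_i)+(1-\eta_i)\bar\xi(0,Y_i)\big)=0.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:key}
For all $n$ and $K$, we have $\|PZ\|^2\le V\min\{1,n\omega\}$.
\end{lem}
\begin{proof}
Let $A_1=\sum_iB_ie_i$ and $A_0=\sum_i(1-B_i)e_i$. Then $PZ=P(A_1+A_0)$ and $\|A_1+A_0\|^2=n\omega V$. This proves one bound and settles the case $\omega=0$. For $\omega>0$,
\[
\frac1n\sum_{i,j}e_ik_{ij}=A_1+A_0+\frac{A_1\av u+A_0\av v}\omega .
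\]
By Lemma~\ref{lem:swap}, $P$ annihilates the left side. Hence $PZ=-P(A_1\av u+A_0\av v)/\omega$.

Given $\bB$, the variable $A_1$ depends only on retained coordinates, and $\av u$ only on missing ones. They are thus conditionally independent, and both are conditionally centered. By~\eqref{eq:balance}, $\E[A_1^2\mid\bB]=n\E[Be^2]$ and $\E[\av u^2\mid\bB]\le\E u^2/n$. The same reasoning applies to $A_0$ and $\av v$. The triangle and Cauchy--Schwarz inequalities now give
\[
\omega\|PZ\|\le\sqrt{\E[Be^2]\,\E u^2}+\sqrt{\E[(1-B)e^2]\,\E v^2}\le\sqrt{\omega\,\E e^2}=\omega\sqrt V.\qedhere
\]
\end{proof}

\subsubsection{The additive bounds}
We return to the Gaussian model, with $T=X^2$. Here $g(y)=(y^2-s)/s^2$, and $W$ is $w$ times the density of $Y$. Therefore $c=(\tau-s)/s^2$, $h=(Y^2-\tau)/s^2$ and $\E[Bg(Y)^2]=2p/s^2$. Equations~\eqref{eq:m} and~\eqref{eq:split} become
\[
m=4M\le2,\qquad Q=\widehat Q+Z.
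\]

We claim that
\begin{equation}\label{eq:V}
\tau\le s,\qquad V\le2/s^2\le2.
\end{equation}
This is clear if $pq=0$. Otherwise $W=p(1-\eta)f_1$, and $\eta'(y)$ has the sign of $y$. Integration by parts gives
\begin{align*}
\int(y^2-s)(1-\eta)f_1\,dy&=-s\int y\,\eta'f_1\,dy\le0,\\
\int\big((y^2-s)^2-2s^2\big)(1-\eta)f_1\,dy&=-s\int(y^3+sy)\,\eta'f_1\,dy\le0.
\end{align*}
These imply~\eqref{eq:V}, because $s^4V$ is the variance of $y^2$ under the density $W/\omega$. In particular, $\widehat Q\ge n-K/s-(n-K)\tau/s^2\ge n-n/s>0$.

We have $R-\widehat R_1=bZ+\rho$. By~\eqref{eq:chi}, \eqref{eq:V} and Lemma~\ref{lem:key},
\[
M-\frac1{4n}\le b^2\|Z\|^2=\frac{\mu_n^2}nM\le M,\qquad b\|PZ\|\le\frac1{\sqrt{2n}},\qquad\|\rho\|\le\frac1{\sqrt{8n}}.
\]
For the cross term, let $\bar\rho=\E[\rho\mid X_1]$. Since $(B_1,N_1)$ is independent of $\bX$, symmetry gives $\E[Z\rho]=n\E[\eps_1\bar\rho]$. Symmetry also gives $\E[\bar\rho(X_1^2-1)]=\E[\rho(Q-n)]/n=0$. We may therefore replace $\eps_1$ by $\eps_1-\frac m2(X_1^2-1)$, whose second moment is $m-m^2/2\le1/2$ by~\eqref{eq:m}. Consequently
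\[
2b\,|\E[Z\rho]|\le\sqrt n\cdot\sqrt{\frac12}\cdot\sqrt{\frac3{8n^3}}=\frac{\sqrt3}{4n}.
\]
It follows that $\mse(\widehat R_1)\le M+(\frac{\sqrt3}4+\frac18)/n\le M+0.6/n$, and that
\[
\mse(\widehat R_1)-\mmse=\|bPZ+P\rho\|^2\le\Big(\frac1{\sqrt{2n}}+\frac1{\sqrt{8n}}\Big)^2=\frac9{8n}.
\]
Finally,
\begin{align*}
\mmse&=b^2\|Z\|^2-b^2\|PZ\|^2+2b\,\E[Z\rho]-2b\,\E[\rho\,PZ]+\|\rho-P\rho\|^2\\
&\ge M-\frac1n\Big(\frac14+\frac12+\frac{\sqrt3}4+\frac12\Big)\ge M-\frac{1.7}n .
\end{align*}

\subsubsection{The relative bounds}
In this step all constants are absolute. Let $\delta=q+\min\{\sigma^2,1\}$. Since $2M\ge1-p/s^2\ge\max\{q,1-1/s\}\ge\delta/3$, it suffices to prove
\begin{equation}\label{eq:goal}
|\mse(\widehat R_2)-M|\le C\delta/n,\qquad \mse(\widehat R_2)-\mmse=\|P(R-\widehat R_2)\|^2\le C\delta/n.
\end{equation}

With $G=N/\sigma$, we first show that
\begin{equation}\label{eq:point}
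|\eps|\le C(\sqrt\delta+1-B)(1+X^2+G^2),\qquad V\le C\delta.
\end{equation}
The bounds $|\eps|\le C(1+X^2+G^2)$ and $V\le2$ always hold, by~\eqref{eq:V} and $Y^2/s\le X^2+G^2$. They suffice when $\delta\ge1/2$, and the first suffices when $B=0$. So assume that $p\ge1/2$ and $\sigma\le1$. Then
\[
\frac{1-\eta(y)}{\eta(y)}=\frac{q\sqrt s}{p\sigma}\exp\Big(-\frac{y^2}{2\sigma^2s}\Big)\le\frac2\sigma\exp\Big(-\frac{y^2}{4\sigma^2}\Big),
\]
whence $\eta\ge\sigma/3$ and $y^2(1-\eta(y))\le8\sigma$. If $q>0$, the identity $W=q\eta f_0$ shows that $W/\omega\le3f_0/\sigma$. This gives $\tau\le3\sigma$, $V\le9\sigma^3$, and $|e|\le11\sigma$ on $\{B=1\}$. If $q=0$, then $e=0$ and $V=0$. On $\{B=1\}$ we also have
\[
|\eps-e|=\big|X^2-(X+\sigma G)^2/s^2-\sigma^2/s\big|\le C\sigma(1+X^2+G^2).
\]
As $\sigma^2\le\delta$, this proves~\eqref{eq:point}.

Put $U=Q/n-1$ and $\widehat U=\widehat Q/n-1=U-Z/n$. For independent centered pairs $(a_i,a_i')$,
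\[
\E\Big[\big(\textstyle\sum a_i\big)^2\sum a_i'\Big]=\sum\E[a_i^2a_i'],\qquad
\E\Big[\big(\sum a_i\big)^2\big(\sum a_i'\big)^2\Big]\le\sum\E[a_i^2a_i'^2]+3\sum\E a_i^2\sum\E a_i'^2 .
\]
Apply these formulas given $\bB$, with $a_i=\eps_i$ and with $na_i'$ equal to $X_i^2-1$ or $X_i^2-1-\eps_i$. By~\eqref{eq:point}, $\E[|\eps|^k(1+X^4)]\le C\delta$ for $k=2,3,4$. Using~\eqref{eq:balance}, we obtain
\begin{equation}\label{eq:mixed}
\big|\E[Z^2(U+\widehat U)]\big|+\E[Z^2(U^2+\widehat U^2)]\le C\delta .
\end{equation}

Now write
\[
R-\widehat R_2=\frac{Z\theta}{2\sqrt n},\qquad\theta=\frac2{\sqrt{1+U}+\sqrt{1+\widehat U}}.
\]
Taylor's theorem near $(U,\widehat U)=(0,0)$, and the bound $\theta^2\le4n/Q$ elsewhere, give
\begin{equation}\label{eq:theta}
(\theta-1)^2+\Big|\theta^2-1+\frac{U+\widehat U}2\Big|\le C(U^2+\widehat U^2)+C\frac nQ\mathbf 1_{\{Q<n/2\}}.
\end{equation}
Suppose that $n\ge9$. Then $\E(n/Q)^4=n^4/\prod_{l=1}^4(n-2l)\le C$, and Chernoff's bound gives $\mathbb P(Q<n/2)\le\exp(-n/16)$. Since $q=0$ or $q\ge1/n$, inequality~\eqref{eq:point} yields
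\[
(\E Z^4)^{1/2}\le n^2(\E\eps^4)^{1/2}\le Cn^2(\delta+\sqrt q)\le Cn^3\delta.
\]
By H\"older's inequality, $\E[Z^2(n/Q)\mathbf 1_{\{Q<n/2\}}]\le Cn^3\delta\exp(-n/64)\le C'\delta$. Together with~\eqref{eq:mixed} and~\eqref{eq:theta}, this shows that
\[
|\E[Z^2\theta^2]-4nM|\le C\delta,\qquad\|Z(\theta-1)\|^2\le C\delta.
\]
The first bound is the first half of~\eqref{eq:goal}. The second half follows from $\|P(Z\theta)\|\le\sqrt V+\|Z(\theta-1)\|$.

For $n\le8$ it is enough to show $\mse(\widehat R_2)\le C\delta$, because the lower bound of the theorem is trivial once $C\ge8$. If $\delta\ge1/8$, use $\mse(\widehat R_2)\le\E|Z|\le4$. Otherwise $K=n$, $\delta=\sigma^2$ and $\widehat Q=\|\bY/s\|_2^2+n\sigma^2/s$. Then $|R-\widehat R_2|\le\|\bX-\bY/s\|_2+\sigma\sqrt n$, so $\mse(\widehat R_2)\le4n\sigma^2\le32\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:gen}}\label{sec:p3}
We use the notation of Section~\ref{sec:sum}. Put $\alpha=1/r$ and $U=\av T\ge-1$, so that $F=(1+U)^\alpha$.

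\subsubsection{The leading term}
For $x\ge-1$, concavity gives $(1+x)^\alpha\le1+\alpha x$ and $(1+x)^{1-\alpha}\le1+(1-\alpha)x$. Therefore
\[
0\le1+\alpha x-(1+x)^\alpha\le1+\alpha x-\frac{1+x}{1+(1-\alpha)x}=\frac{\alpha(1-\alpha)x^2}{1+(1-\alpha)x}\le x^2.
\]
We have $\E U^4\le3\kappa/n^2$, and $U-PU=(Z-PZ)/n$ by~\eqref{eq:split}. Hence
\[
\Big|\sqrt{\mathcal E_n}-\alpha\sqrt{m-\|PZ\|^2/n}\Big|\le\sqrt{3\kappa/n}.
\]
By Jensen's inequality, $\E[wg(Y)^4]\le\E[Bg(Y)^4]\le\kappa$. If $\omega>0$, it follows that $V\le\E[wg(Y)^2]/\omega\le\sqrt{\kappa/\omega}$. Lemma~\ref{lem:key} thus gives $\|PZ\|^2\le V\sqrt{n\omega}\le\sqrt{n\kappa}$ in all cases. Since $m\le\sqrt\kappa$ and $\kappa\ge1$,
\[
|\mathcal E_n-\alpha^2m|\le\sqrt{\kappa/n}+2\sqrt{3m\kappa/n}+3\kappa/n\le8\kappa/\sqrt n.
\]

\subsubsection{The expansion to every order}
Let $\mathcal A$ be the algebra of functions of $(X,B,Y)$ with all moments finite. It is closed under conditional expectations, and hence under~\eqref{eq:res}. A \emph{monomial} is an expression
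\[
n^{-l}\av{\phi^{(1)}}\cdots\av{\phi^{(d)}},\qquad l,d\in\{0,1,2,\dots\},\quad\phi^{(t)}\in\mathcal A.
\]
Its \emph{degree} is $d$ and its \emph{order} is $2l+d$. Let $\mathcal P_\nu$ consist of the finite linear combinations of monomials of order at least $\nu$, with coefficients and functions independent of $n$. Call such a combination \emph{observable} if all its functions depend on $Y$ alone.

Given $\bB$, each $\av\phi$ is centered by~\eqref{eq:balance}, and a joint cumulant of $d\ge2$ such averages is $n^{1-d}$ times a constant. The moment--cumulant formula then has two consequences. The mean of a monomial is a polynomial in $1/n$, and $\|H\|=O(n^{-\nu/2})$ for $H\in\mathcal P_\nu$.

\begin{lem}\label{lem:reduce}
For every $H\in\mathcal P_\nu$ there are an observable $H'\in\mathcal P_\nu$ and an $H''\in\mathcal P_{\nu+1}$ such that $PH=H'+PH''$.
\end{lem}
\begin{proof}
It suffices to treat monomials of order exactly $\nu$. We use induction on the degree $d$, the case $d=0$ being trivial. Since $\av B=0$, equation~\eqref{eq:res} expresses each $\av\phi$ as an observable average plus $\av{\phi^\circ}$. After multiplying out, it remains to treat
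\[
H=n^{-l}\av\xi\,\Pi,\qquad\Pi=\prod_{t=1}^{d-1}\av{\phi^{(t)}},\qquad 2l+d=\nu,
\]
where $\xi\in\mathcal A$ and $\E[\xi\mid Y]=\E[\xi\mid B]=0$.

Suppose first that $\omega>0$. We have
\[
\frac1{n^2}\sum_{i,j}\xi_ik_{ij}=\av\xi+\frac{\av{B\xi}\av u+\av{(1-B)\xi}\av v}\omega .
\]
Replacing $\av\xi$ by this double sum therefore changes $H$ by an element of $\mathcal P_{\nu+1}$. Let
\[
\Pi_{ij}=\prod_{t=1}^{d-1}\Big(\av{\phi^{(t)}}-\frac{\phi^{(t)}_i+\phi^{(t)}_j}n\Big).
\]
For $i\ne j$ this is $\mathcal G_{ij}$-measurable, while $k_{ii}=0$. By Lemma~\ref{lem:swap},
\[
P\Big(n^{-l-2}\sum_{i,j}\xi_ik_{ij}\Pi\Big)=P\Big(n^{-l-2}\sum_{i,j}\xi_ik_{ij}(\Pi-\Pi_{ij})\Big).
\]
Expand $\Pi-\Pi_{ij}$. The double sums factorize, so the argument of $P$ on the right is a linear combination of terms
\[
n^{-l-|D|}\big(\E\chi+\av\chi\big)\big(\E\chi'+\av{\chi'}\big)\prod_{t\notin D}\av{\phi^{(t)}},\qquad\emptyset\ne D\subset\{1,\dots,d-1\},\quad\chi,\chi'\in\mathcal A.
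\]
Every resulting monomial has order at least $\nu-1+|D|$. The order equals $\nu$ only when $|D|=1$ and both constants $\E\chi$, $\E\chi'$ are selected. Such a monomial has degree $d-2$, so the induction hypothesis applies to it.

If $\omega=0$, then $B$ is a function of $Y$, and $\E[\xi_i\mid\bY,(X_j,B_j)_{j\ne i}]=0$. The same argument then applies to the single sum $\av\xi=\frac1n\sum_i\xi_i$, with only the $i$th summand removed from each factor of $\Pi$.
\end{proof}

Fix $k$ and put $\nu=2k+2$. Let $H$ be the Taylor polynomial of $(1+U)^\alpha$ of degree $\nu-1$. Then $|F-H|\le C_{\nu,\alpha}|U|^\nu$ for all $U\ge-1$. This follows from Taylor's theorem when $|U|\le1/2$, and from $F\le1+|U|$ otherwise. Hence $\|F-H\|=O(n^{-k-1})$.

Applying Lemma~\ref{lem:reduce} $\nu$ times, starting from $H\in\mathcal P_0$, gives an observable $\widehat F$ with $\|PH-\widehat F\|=O(n^{-k-1})$. Thus $\|PF-\widehat F\|=O(n^{-k-1})$, which proves the assertion about $\widehat F$. It also gives
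\[
\mathcal E_n=n\|H-\widehat F\|^2+O(n^{-k}).
\]
Here $\|H-\widehat F\|^2$ is a polynomial in $1/n$. By the first part of the theorem, its constant term is zero and its linear coefficient is $m/r^2$. Uniqueness of asymptotic expansions shows that the coefficients $m_j$ do not depend on $k$. \qed

\section{Conclusion}
The MMSE of the norm of a Gaussian vector with randomly missing entries is $M(K/n,\sigma)$ up to a relative error $O(1/n)$, uniformly in $K$ and $\sigma$. The optimal estimator weights the masks by their posterior probabilities, and the single sum~\eqref{eq:Qhat} is enough to reach this accuracy. For other inputs, noise laws and $l_r$ norms, the leading term is the value of a scalar least squares problem. When the input has all moments, the MMSE has an expansion to every order in $1/n$.

\appendix
\section{Derivation of Eq.~\eqref{eq:chi}}
The recursion for the gamma function gives $\mu_{n+2}=\frac{n+1}n\mu_n$ and $\E R^3=(n+1)\mu_n$. Thus $\mathrm{Cov}(R,Q)=\mu_n=b\,\mathrm{Var}(Q)$. It follows that $\rho$ is orthogonal to $1$ and $Q$, and that $\|\rho\|^2=n-\mu_n^2(1+\frac1{2n})$.

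Let $\ell_n=n-\frac12+\frac1{8n+4}=\frac{8n^2-1}{8n+4}$. A direct computation shows that
\[
n^2\ell_{n+2}-(n+1)^2\ell_n=\frac{12n+5}{4(2n+1)(2n+5)}>0.
\]
So $\mu_n^2/\ell_n$ decreases when $n$ is replaced by $n+2$. It tends to one by Stirling's formula, and hence $\mu_n^2\ge\ell_n$. Substituting this bound gives $\|\rho\|^2\le1/(8n)$.

For the last bound, define Laguerre polynomials by
\[
\sum_{k\ge0}z^kL_{k,n}(Q)=(1-z)^{-n/2}\exp\Big(-\frac{zQ}{2(1-z)}\Big).
\]
They form an orthogonal basis for the $\chi^2_n$ law, with squared norms $(n/2)_k/k!$, where $(a)_k=a(a+1)\cdots(a+k-1)$ \cite[Chapter~18]{nist}. The generating function is a product of $n$ independent factors of mean one, one for each $X_i$. Therefore $\E[L_{k,n}(Q)\mid X_1]=L_{k,1}(X_1^2)$. The expansion of $\rho$ contains only degrees $k\ge2$, so
\[
\big\|\E[\rho\mid X_1]\big\|^2\le\max_{k\ge2}\frac{(1/2)_k}{(n/2)_k}\,\|\rho\|^2=\frac3{n(n+2)}\|\rho\|^2\le\frac3{8n^3}.
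\]

\end{document}
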